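# Rate-optimal subgroup analysis in unbalanced multi level cluster randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster randomized trials (CRTs) are rarely balanced, and their variance components are often close to zero. For balanced three-level CRTs, Chakraborty, Wang, Tiwari and Ghosh (2024) showed that a Wald statistic for a differential subgroup effect is asymptotically normal when the sample sizes at all three levels diverge. We prove a finite-sample theorem for arbitrary unbalanced designs. The likelihood-based estimator, divided by its cluster-robust standard error, is within a constant multiple of $h$ of the standard normal law, where $h$ is the largest leverage of a cluster. The bound is uniform over all variance components, zero included. For $N$ clusters of comparable size it is of order $1/N$, whereas the model-based standard error can give an error of order $N^{-1/2}$. We obtain a test of guaranteed level whose power is within $O(h)$ of the oracle test that knows the variance components. A lower bound for all tests shows that the order $1/N$ cannot be improved. For a broad class of designs, oracle power is attainable if and only if the largest cluster contains a vanishing fraction of the subjects.

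**Keywords:** cluster randomized trials; cluster-robust variance; minimax power; three-level CRT; unbalanced design; variance components.

## 1. Introduction

Whether an intervention acts differently on two subgroups is usually assessed through an interaction term in a linear mixed-effects model. In a multi-level CRT the variance of this estimated interaction depends on several variance components, some of which are estimated from few clusters. Design formulae are available for three-level trials (Li et al., 2023) and for unequal cluster sizes (Tong, Esserman and Li, 2022). Chakraborty et al. (2024) allow subgroups at level one or level two. Their main results, Theorems 3.1.3 and 3.2.3, give the asymptotic normality of a Wald statistic for balanced data, with no rate.

For unbalanced data, limit theorems for maximum likelihood (ML) and restricted maximum likelihood (REML) were given by Jiang (1996) and Lyu and Welsh (2022), among others. Second-order approximations were developed by Rothenberg (1984), Kackar and Harville (1984) and Kenward and Roger (1997). These rest on smooth expansions of the variance estimators, which fail near the boundary of the parameter space. Finite-sample results of Dicker and Erdogdu (2017), and the near-boundary theory of Ekvall and Bottai (2025) and Shedden and Ekvall (2026), focus on the variance parameters themselves.

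Other work avoids estimating the covariance. Djogbenou, MacKinnon and Nielsen (2019) give Edgeworth expansions for cluster-robust statistics based on ordinary least squares. Ibragimov and Müller (2016) give valid tests based on equally weighted cluster estimates. Neither weighting is efficient in an unbalanced trial. The bounds of Andreella and Finos (2026) for sign-flipping tests contain a Gaussian approximation term of order $N^{-1/2}$. We know of no result that combines estimated efficient weights with an error of order $1/N$ uniformly up to the boundary.

### 1.1. Motivating example: an unbalanced HIV prevention trial

The Bahamian trial analysed by Chakraborty et al. (2024) randomized ten schools. The schools had three to five classes and between 72 and 118 students. Subgroups were defined by gender at level one and by class size at level two. The design is unbalanced, so the closed forms for balanced data do not apply. Two questions arise: which statistic should replace the balanced one, and how much power must be lost because the variance components are unknown?

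### 1.2. Our contributions

We combine the ML or REML estimator with the sandwich variance of Liang and Zeger (1986). For a balanced trial with subgroups at level two, this is exactly the statistic of Chakraborty et al. (2024) before any truncation of negative variance estimates. We prove three things.

1. In every design, the normal approximation and the power formula have error $O(h)$, uniformly in all parameters. No within-cluster sample size has to grow.
2. A test of guaranteed level $\alpha$ has power within $O(h)$ of the oracle.
3. Every test has an error bounded below by an explicit design quantity. The upper and lower bounds have the same order for clusters of comparable size, and for some heavy-tailed size distributions.

The first result rests on a cancellation. A statistically undetectable change in the variance components can move the model-based variance by a relative amount $\sqrt h$. It moves the sandwich variance only by $O(h)$.

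Section 2 gives the model and Section 3 the main results. Section 4 returns to balanced trials, and Section 5 concludes.

## 2. Statistical Model

### 2.1. The unified framework

There are $M$ subjects in $N$ independent clusters. Let

$$Y\sim N\{X\beta,V(\theta)\},\qquad V(\theta)=\sum_{k=1}^K\theta_kV_k,\qquad \theta\in\Theta=(0,\infty)\times[0,\infty)^{K-1}. \tag{1}$$

Here $X$ has full column rank $p$, $V_1=I$, and each $V_k$ is positive semidefinite and block diagonal by cluster. We assume that the columns of $X,V_2,\dots,V_K$ do not span $\mathbb R^M$, so that there is a degree of freedom for pure error. The parameter of interest is $\delta=c^T\beta$, with $c\ne0$.

*Notations.* A subscript $i$ on $Y$, $X$, $V(\theta)$ or $a(\theta)$ selects cluster $i$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $q=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$. The formula for $V(u)$ is used for every $u\in\mathbb R^K$.

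Whenever $V(\theta)$ is positive definite, put $\mathcal I_i(\theta)=X_i^TV_i(\theta)^{-1}X_i$ and $\mathcal I=\sum_i\mathcal I_i$. The generalized least squares (GLS) quantities are

$$\hat\beta(\theta)=\mathcal I^{-1}X^TV^{-1}Y,\qquad a(\theta)=V^{-1}X\mathcal I^{-1}c,\qquad \hat\delta(\theta)=a^TY,\qquad v(\theta)=c^T\mathcal I^{-1}c.$$

The sandwich variance and the largest cluster leverage are

$$\tilde v(\theta)=\sum_{i=1}^N\big[a_i(\theta)^T\{Y_i-X_i\hat\beta(\theta)\}\big]^2,\qquad h(\theta)=\max_i\lambda_{\max}(\mathcal I^{-1}\mathcal I_i),\qquad h=\sup_{\theta\in\Theta}h(\theta).$$

Thus $h$ depends on the design alone.

Let $F$ have orthonormal columns spanning the orthogonal complement of the columns of $X$. Put $R=F^TY$ and $\Sigma(\theta)=F^TV(\theta)F$. The restricted log-likelihood is

$$\ell(\theta)=-\tfrac12\log\det\Sigma(\theta)-\tfrac12R^T\Sigma(\theta)^{-1}R.$$

Up to a constant, the ML profile log-likelihood is $\ell+\frac12\log\det\mathcal I$. The pure-error degree of freedom makes both criteria bounded above almost surely.

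We let $\hat\theta$ be any $\Theta$-valued measurable function of $R$, unchanged when $R$ is replaced by $-R$, at which the chosen criterion is within 1 of its supremum. This includes the usual ML and REML estimators. We do not assume that the likelihood is unimodal or that $\theta$ is identifiable.

### 2.2. Subgrouping at levels one and two

For subject $k$ of subgroup $g\in\{1,2\}$ in class $j$ of cluster $i$, consider

$$Y_{ijgk}=\beta_0+\tau L_g+\xi W_i+\delta L_gW_i+\eta_i+\eta_{ig}+\eta_{ij}+\eta_{ijg}+\epsilon_{ijgk}. \tag{2}$$

Here $L_g$ and $W_i$ are the subgroup and intervention indicators. The random terms are independent centered normal variables, with one variance for each type. All counts may be unequal, and any of the four random effects may be omitted. This is (1) with $p=4$ and $K\le5$.

For subgrouping at level one, a class contains both subgroups. For subgrouping at level two, it contains only one, and $\eta_{ijg}$ merges with $\eta_{ij}$.

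At level one, the model equation of Chakraborty et al. (2024) contains $\eta_{ijg}$, while their covariance and variance formulae correspond to $\eta_{ig}$. Model (2) covers both readings.

## 3. Methodology

We first treat the general model (1), and then make the bounds explicit for (2). All proofs are in the supplementary material.

### 3.1. The test and its accuracy

Define

$$T=\frac{\hat\delta(\hat\theta)-\delta}{\sqrt{\tilde v(\hat\theta)}},\qquad T_0=\frac{\hat\delta(\hat\theta)}{\sqrt{\tilde v(\hat\theta)}},$$

with value $\pm\infty$ if the denominator vanishes. Let $\pi(x,\mu)=\Phi(\mu-x)+\Phi(-\mu-x)$. The oracle test, which knows $\theta$, rejects $H_0:\delta=0$ when $|\hat\delta(\theta)|>q\sqrt{v(\theta)}$. Its power is $\pi\{q,\delta/\sqrt{v(\theta)}\}$.

**Theorem 3.1.1.** *For every design and all $\beta$ and $\theta\in\Theta$,*

$$\sup_{x\in\mathbb R}|P_{\beta,\theta}(T\le x)-\Phi(x)|\le Ch,$$

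*and, for $x\ge0$,*

$$\big|P_{\beta,\theta}(|T_0|>x)-\pi\{x,\delta/\sqrt{v(\theta)}\}\big|\le C(1+x^2)h.$$

*The constant $C$ depends only on $K$ for REML, and only on $K$ and $p$ for ML.*

The law of $T$ does not depend on $\beta$. Following the usual least favorable calibration (see Dufour, 2006), set

$$q^*=\inf\Big\{x\ge0:\ \sup_{\theta\in\Theta}P_\theta(|T|>x)\le\alpha\Big\},\qquad \varphi^*=1\{|T_0|>q^*\}.$$

The number $q^*$ depends only on the design, $\alpha$ and the choice of estimator.

To compare tests, we define the *regret* $\mathcal R(\varphi)$ of a test $\varphi$. It is the smallest $\varepsilon\ge0$ such that, for all $\beta$ and $\theta$,

$$E_{\beta,\theta}\varphi\le\alpha+\varepsilon\ \text{ if }\delta=0,\qquad E_{\beta,\theta}\varphi\ge\pi\{q,\delta/\sqrt{v(\theta)}\}-\varepsilon.$$

This is a uniform power comparison in the spirit of Hodges and Lehmann (1970). Let $\mathcal R^*=\inf_\varphi\mathcal R(\varphi)$, where the infimum is over all tests, including randomized ones.

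**Theorem 3.1.2.** *In every design $\varphi^*$ has level at most $\alpha$, and $\mathcal R(\varphi^*)\le C_\alpha h$. Here $C_\alpha$ depends only on $\alpha$ and the constant in Theorem 3.1.1.*

**Remark 3.1.1.** For sample size determination, fix a target power $\pi_0\ge1/2$. Any design with $\delta^2/v(\theta)\ge\{q+\Phi^{-1}(\pi_0)\}^2$ gives $\varphi^*$ power at least $\pi_0-C_\alpha h$. This justifies the known-variance formula when the variances are estimated.

### 3.2. A lower bound for all tests

At a given $\theta$, and for a direction $u\in\mathbb R^K$, put

$$H=V^{-1/2}X\mathcal I^{-1}X^TV^{-1/2},\qquad b=V^{1/2}a/\sqrt v,\qquad U=V^{-1/2}V(u)V^{-1/2}. \tag{3}$$

Then $H$ is an orthogonal projection, and $b$ is a unit vector in its range. Define

$$\rho=\sup\left\{\frac{(b^TUb)^2+\|(I-H)Ub\|^2}{\|U\|_F^2}:\ \theta\in\Theta,\ u\in[0,\infty)^K,\ U\ne0\right\}.$$

The first term in the numerator measures the sensitivity of the variance to $\theta$. The second measures the sensitivity of the weights.

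**Theorem 3.2.1.** *For every design, $\mathcal R^*\ge c_\alpha\rho$, where $c_\alpha>0$ depends only on $\alpha$.*

### 3.3. Subgrouping at levels one and two

We now bound $h$ and $\rho$ in model (2) by counts.

For clusters $i$ and $i'$ in the same arm, consider maps from the subjects of $i$ to those of $i'$ that preserve subgroups and send classmates to classmates. Let $\Lambda_{ii'}$ be the least $l$ for which some such map is at most $l$-to-one on both subjects and classes. Set $\Lambda_{ii'}=\infty$ if there is no such map.

**Proposition 3.3.1.** *In model (2),*

$$h\le\max_i\Big(\sum_{i':\,W_{i'}=W_i}\Lambda_{ii'}^{-1}\Big)^{-1}.$$

Let $m_{ig}$ be the number of subjects of subgroup $g$ in cluster $i$.

**Proposition 3.3.2.** *Suppose (2) contains $\eta_{ig}$. Then $\rho\ge1/(2N)$. If each arm-by-subgroup combination has at least $M/\Lambda$ subjects, then also*

$$\rho\ge\frac{\sum_{i,g}m_{ig}^3}{16\Lambda^2M\sum_{i,g}m_{ig}^2}.$$

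Call a design *$\Lambda$-regular* if three conditions hold:

- The nonempty class-by-subgroup cells have sizes within a factor $\Lambda$ of one another.
- The two arms have total sizes within a factor $\Lambda$.
- Either every class contains both subgroups, or every class contains one subgroup and each cluster has numbers of classes of the two kinds within a factor $\Lambda$.

The number of classes may vary arbitrarily between clusters. Let $f_i$ be the fraction of all subjects who belong to cluster $i$.

**Theorem 3.3.1.** *Suppose (2) contains $\eta_{ig}$ and the design is $\Lambda$-regular. With positive constants depending only on $\alpha$ and $\Lambda$,*

$$c\,\frac{\sum_if_i^3}{\sum_if_i^2}\ \le\ \mathcal R^*\ \le\ \mathcal R(\varphi^*)\ \le\ C\max_if_i.$$

*Consequently, along any sequence of such designs:*

*(i) $\mathcal R^*\to0$ if and only if $\max_if_i\to0$.*

*(ii) If $\max_if_i=O(1/N)$, then $\mathcal R^*$ and $\mathcal R(\varphi^*)$ are both of exact order $1/N$.*

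*(iii) If the ordered $f_i$ are proportional to $i^{-s}$ up to bounded factors, with $1/2<s<1$, then both are of exact order $N^{s-1}$.*

## 4. The Balanced Trial Revisited

Consider subgrouping at level two, with $N_3$ clusters per arm, $n$ classes per subgroup in each cluster and $N_1$ subjects per class. Assume all three numbers are at least two. Then $h=1/N_3$, and GLS does not depend on $\theta$.

Let $D_i$ be the difference between the two subgroup means in cluster $i$, and let $\bar D_{W_i}$ be its average over the arm. Then

$$\tilde v=N_3^{-2}\sum_i(D_i-\bar D_{W_i})^2.$$

Substituting the closed forms of Chakraborty et al. (2024, Theorem 3.2.1) into their variance formula gives the same expression. Theorem 3.1.1 therefore contains their Theorem 3.2.3, with a rate and with $n$ and $N_1$ unrestricted.

Here $T$ is $\sqrt{N_3/(N_3-1)}$ times a Student variable on $2N_3-2$ degrees of freedom, and $\varphi^*$ is the classical exact $t$-test. For $N_3=10$, the cutoff 1.96 has size about 0.079, in line with their Table 2.

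Without closed forms, the customary choice is the model-based statistic $T_{\rm mod}=\hat\delta(\hat\theta)/\sqrt{v(\hat\theta)}$. It does not have the accuracy of Theorem 3.1.1, even in this design.

**Proposition 4.1.** *In the balanced design above, let the model contain $\eta_i,\eta_{ig}$ and $\eta_{ij}$, and let $\hat\theta$ be the exact ML or REML maximizer over $\Theta$. Under $H_0$, for some $c_\alpha>0$ depending only on $\alpha$,*

$$\sup_\theta P_\theta(|T_{\rm mod}|>q)\ge\alpha+c_\alpha N_3^{-1/2}.$$

Replacing $q$ by a fixed Student quantile with order $N_3$ degrees of freedom changes this lower bound only by $O(1/N_3)$.

## 5. Conclusions

The cluster-robust statistic carries the $1/N$ accuracy of the balanced $t$-test over to unbalanced trials with comparable clusters. It does so with efficient estimated weights and at every value of the variance components. No test has regret of smaller order.

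The results have three limitations. First, the constants are not optimized, so the error bounds are not numerically informative for a trial as small as the Bahamian one. The level guarantee for $\varphi^*$ does apply there, although finding $q^*$ requires a numerical search over variance ratios. Second, the two sides of Theorem 3.3.1 can differ in order when a few clusters are moderate outliers in size, and we have not determined the exact order in that case. Third, the proofs use normality.

# Supplementary Material

## S.1. Technical appendix

The localization of $\hat\theta$ below follows the classical method of coverings and square-root likelihood ratios (see Wong and Shen, 1995). The separation of the oracle estimator from an odd function of the residuals is that of Kackar and Harville (1984).

*Notations and identities.* Constants $C$ may change from line to line. In Lemmas 1–3 they depend only on $K$.

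Along with (3), put $O=V^{1/2}F\Sigma^{-1/2}$. Then $O^TO=I$ and $OO^T=I-H$, and the whitened residual is

$$e=V^{-1/2}\{Y-X\hat\beta(\theta)\}=O\Sigma^{-1/2}R.$$

Define the seminorm

$$\|u\|_\theta=\|\Sigma(\theta)^{-1/2}\Sigma(u)\Sigma(\theta)^{-1/2}\|_F=\|O^TUO\|_F.$$

Let $\Pi_i$ be the projection onto the coordinates of cluster $i$, and let $b_i=\Pi_ib$. Note that $\max_i\|\Pi_iH\Pi_i\|=h(\theta)$.

For $\theta,\theta'\in\Theta$, let $\lambda_j=\exp(\kappa_j)$ be the eigenvalues of $\Sigma(\theta)^{-1}\Sigma(\theta')$. Put

$$d(\theta,\theta')=\Big(\sum_j\kappa_j^2\Big)^{1/2},\qquad D(\theta,\theta')=\tfrac12\sum_j\log\cosh(\kappa_j/2).$$

Since $\log\cosh(y/2)\ge\min(y^2,|y|)/9$,

$$\sum_j\min(\kappa_j^2,|\kappa_j|)\le18D,\qquad d\le1+18D. \tag{4}$$

We use three standard facts.

* The function $d$ satisfies the triangle inequality (Bhatia, 2007, Chapter 6).
* For a polynomial of degree at most two in Gaussian variables, the $L^m$ norm is at most $C_m$ times the $L^2$ norm (Janson, 1997, Chapter 5).
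* Morrey's inequality: let $f$ be continuously differentiable on a Euclidean ball in $\mathbb R^k$ of radius at most one, and let $m>k$. The oscillation of $f$ is at most $C_{k,m}$ times the $m$th root of the average of $\|\nabla f\|^m$ over the ball (Evans, 2010, Section 5.6).

The first lemma contains the cancellation on which the result rests. We write $\partial_u$ for the derivative in $\theta$ in direction $u$.

**Lemma 1.** *Suppose $V(\theta)$ is positive definite and $h(\theta)\le\bar h\le1/4$. Then:*

*(a) $\|U\|_F\le\sqrt2\,\|u\|_\theta$.*

*(b) $|\partial_u\log v|\le\sqrt{\bar h}\,\|U\|_F$ and $|\partial_u\log\det\mathcal I|\le\sqrt{p\bar h}\,\|U\|_F$.*

*(c) $\partial_u\hat\delta=-\sqrt v\,b^TUe$, and $\|Ub\|\le\sqrt{\bar h}\,\|U\|_F$.*

*(d) $\partial_u\tilde v=v\,e^TBe$ for a nonrandom matrix $B$ satisfying*

$$\|B\|_F\le4\bar h\|U\|_F,\qquad|\operatorname{tr}\{B(I-H)\}|\le6\bar h\|U\|_F.$$

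*Proof.* Because $U$ is block diagonal,

$$\|UH\|_F^2=\sum_i\operatorname{tr}(\Pi_iH\Pi_iU^2)\le\bar h\|U\|_F^2. \tag{5}$$

Since $b=Hb$, it follows that $\|Ub\|\le\sqrt{\bar h}\|U\|_F$. The definition of $h(\theta)$ also gives

$$\|b_i\|^2\le\bar h,\qquad\sum_i\|Hb_i\|^2\le\bar h\sum_i\|b_i\|^2=\bar h. \tag{6}$$

Part (a) follows from (5) and

$$\|u\|_\theta^2=\|U\|_F^2-2\|UH\|_F^2+\|HUH\|_F^2.$$

Part (b) follows from (5) and the identities $\partial_u\log v=b^TUb$ and $\partial_u\log\det\mathcal I=-\operatorname{tr}(HU)$.

Differentiating the GLS formulae gives

$$V^{1/2}\partial_ua/\sqrt v=-(I-H)Ub=:\dot b,\qquad V^{-1/2}\partial_u(Y-X\hat\beta)=HUe.$$

The first identity proves (c). Together they give

$$\partial_u\tilde v=2v\sum_i(b_i^Te)(w_i^Te),\qquad w_i=\Pi_i\dot b+UHb_i.$$

Take $B=2\sum_ib_iw_i^T$. By (5) and (6),

$$\Big(\sum_i\|w_i\|^2\Big)^{1/2}\le\|\dot b\|+\|UH\|\Big(\sum_i\|Hb_i\|^2\Big)^{1/2}\le2\sqrt{\bar h}\,\|U\|_F.$$

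The $b_i$ are orthogonal, so $\|B\|_F^2=4\sum_i\|b_i\|^2\|w_i\|^2\le16\bar h^2\|U\|_F^2$. Finally,

$$\tfrac12\operatorname{tr}\{B(I-H)\}=b^T\dot b+\sum_i(Ub_i)^THb_i-\sum_iw_i^THb_i.$$

The first term is zero, because $b$ lies in the range of $H$. We have $\sum_i\|Ub_i\|^2=\|Ub\|^2$. By Cauchy–Schwarz, the other two terms are therefore at most $\bar h\|U\|_F$ and $2\bar h\|U\|_F$ in absolute value. ∎

From now on, fix the true value $\theta\in\Theta$. Put $r=1/(4K)$ and

$$\mathcal B(\theta')=\{\theta'+u:\|u\|_{\theta'}\le r\}.$$

These balls may extend outside $\Theta$.

**Lemma 2.** *For $t\ge1$, every subset of $\{\theta'\in\Theta:d(\theta,\theta')\le t\}$ is covered by at most $Ct^{2K}$ balls $\mathcal B(\theta')$ with centers in that subset.*

*Proof.* Let $A(\theta')=\Sigma(\theta)^{-1/2}\Sigma(\theta')\Sigma(\theta)^{-1/2}=\sum_k\theta'_kA_k$, where each $A_k$ is positive semidefinite. On the set in question, $\exp(-t)I\preceq A(\theta')\preceq\exp(t)I$. Hence $\theta'_k\|A_k\|\le\exp(t)$.

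Put $t_0=\exp(-t)/(2K)$. Cover $[0,\exp(t)]$ by $[0,t_0]$ and at most $Ct$ intervals $(2^{j-1}t_0,2^jt_0]$. Classify the points of the subset by the intervals containing the $K$ numbers $\theta'_k\|A_k\|$. There are at most $(Ct)^K$ classes.

If $\theta'$ and $\theta''$ belong to the same class, then

$$A(\theta'')\preceq2A(\theta')+Kt_0I\preceq3A(\theta'),$$

and the same holds with their roles exchanged. Thus their seminorms differ by a factor of at most 3. Since $|\lambda-1|\le3|\log\lambda|$ on $[1/3,3]$,

$$\|\theta''-\theta'\|_{\theta'}\le3d(\theta',\theta'')\le6t.$$

Fix a member $\theta^\circ$ of a class, and take a maximal $r/3$-separated subset of the class for $\|\cdot\|_{\theta^\circ}$. By comparison of volumes, it has at most $(1+36t/r)^K$ points. The balls $\mathcal B$ around these points cover the class. ∎

Define the error

$$\mathcal E(\theta'')=\frac{|\tilde v(\theta'')-\tilde v(\theta)|+\{\hat\delta(\theta'')-\hat\delta(\theta)\}^2}{v(\theta)}.$$

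It depends on the data only through $R$.

**Lemma 3.** *There is an absolute constant $h_0>0$ with the following property. If $h\le h_0$ for REML, or $ph\le h_0$ for ML, then $E_\theta\,\mathcal E(\hat\theta)\le Ch$.*

*Proof.* Take $h_0\le1/12$. Fix $\theta'\in\Theta$ and write $D=D(\theta,\theta')$. Let $Q$ be the law under which $R$ is centered normal with covariance

$$\Gamma=2\{\Sigma(\theta)^{-1}+\Sigma(\theta')^{-1}\}^{-1}.$$

Multiplying the square roots of the two normal densities shows that, for $f\ge0$,

$$E_\theta\big[f(R)\exp\{\tfrac12\ell(\theta')-\tfrac12\ell(\theta)\}\big]=\exp(-D)\,E_Qf(R). \tag{7}$$

*Step 1: deterministic bounds.* Let $\theta_s=(1-s)\theta+s\theta'$. The number $\|\theta'-\theta\|_{\theta_s}$ is the Euclidean norm of the vector with entries $(\lambda_j-1)/(1-s+s\lambda_j)$. Entries with $|\kappa_j|\le1$ are at most $2|\kappa_j|$ in absolute value. The absolute value of any entry has integral $|\kappa_j|$ over $s\in[0,1]$. Hence, by (4),

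$$\int_0^1\|\theta'-\theta\|_{\theta_s}\,ds\le2\Big(\sum_{|\kappa_j|\le1}\kappa_j^2\Big)^{1/2}+\sum_{|\kappa_j|>1}|\kappa_j|\le1+18D. \tag{8}$$

For $\theta''\in\mathcal B(\theta')$, Lemma 1(a) gives $\frac12V(\theta')\preceq V(\theta'')\preceq\frac32V(\theta')$. Therefore $h(\theta'')\le3h$. Also, for any direction $u$, the norm $\|U\|_F$ computed at $\theta''$ is at most $2\sqrt2\|u\|_{\theta'}$.

Let $\mathcal P$ be the union of the segment $[\theta,\theta']$ and $\mathcal B(\theta')$. If $h_0$ is small enough, Lemma 1(a,b) and (8) give, for $\theta''\in\mathcal P$,

$$v(\theta'')\le Cv(\theta)\exp(D/100). \tag{9}$$

In the ML case they also give

$$|\log\det\mathcal I(\theta'')-\log\det\mathcal I(\theta)|\le1+D/16. \tag{10}$$

Next put $\Psi(\theta'')=\Sigma(\theta'')^{-1/2}\Gamma\Sigma(\theta'')^{-1/2}$. The eigenvalues of $\Psi(\theta_s)$ are

$$\frac{2\lambda_j}{(1+\lambda_j)(1-s+s\lambda_j)}.$$

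They lie in $(0,2]$, and their logarithms are at most $|\kappa_j|$ in absolute value. So they differ from 1 by at most $\min(1,2|\kappa_j|)$, and (4) gives $\|\Psi(\theta_s)-I\|_F^2\le72D$.

For $\theta''=\theta'+u\in\mathcal B(\theta')$, write $J=\Sigma(\theta')^{-1/2}\Sigma(u)\Sigma(\theta')^{-1/2}$, so that $\|J\|_F\le r\le1/4$. The matrix $\Psi(\theta'')-I$ has the same eigenvalues as

$$(I+J)^{-1/2}\{\Psi(\theta')-I-J\}(I+J)^{-1/2}.$$

Thus, throughout $\mathcal P$,

$$\|\Psi\|\le C,\qquad\|\Psi-I\|_F\le C(1+\sqrt D). \tag{11}$$

*Step 2: the error under $Q$.* Let $\|\cdot\|_Q$ denote the $L^{2K+2}(Q)$ norm. At a point of $\mathcal P$, the residual $e$ has covariance $O\Psi O^T$ under $Q$. Therefore

$$E_Q(e^TBe)=\operatorname{tr}\{B(I-H)\}+\operatorname{tr}\{O^TBO(\Psi-I)\},\qquad\operatorname{Var}_Q(e^TBe)\le2\|\Psi\|^2\|B\|_F^2.$$

Lemma 1(c,d), the bounds (11) and Gaussian moment equivalence give, at that point,

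$$\|\partial_u\tilde v\|_Q\le Ch(1+\sqrt D)\,v\,\|U\|_F,\qquad\|\partial_u\hat\delta\|_Q\le C\sqrt{hv}\,\|U\|_F. \tag{12}$$

Integrate (12) along the segment, using Minkowski's inequality, Lemma 1(a), (8) and (9). This bounds the changes in $\tilde v$ and $\hat\delta$ between $\theta$ and $\theta'$.

Directions with $\|u\|_{\theta'}=0$ leave $V$ unchanged, by Lemma 1(a). After factoring them out, $\mathcal B(\theta')$ is a Euclidean ball of radius $r$ and dimension at most $K$. Morrey's inequality, Fubini's theorem and (12) then bound the oscillations of $\tilde v$ and $\hat\delta$ over this ball in $\|\cdot\|_Q$. Combining the two bounds, and using $2K+2\ge4$, we obtain

$$\Big\|\sup_{\mathcal B(\theta')}\mathcal E\Big\|_{L^2(Q)}\le Ch(1+D)^2\exp(D/100). \tag{13}$$

*Step 3: the likelihood on the ball.* Put $y=\Sigma(\theta')^{-1/2}R$. For $\|J\|_F\le1/4$,

$$(I+J)^{-1}\succeq I-J,\qquad-\log\det(I+J)\le-\operatorname{tr}J+\|J\|_F^2.$$

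Hence $2\{\ell(\theta'+u)-\ell(\theta')\}\le r^2+y^TJy-\operatorname{tr}J$ on the ball.

Let $J_1,\dots,J_{K'}$, with $K'\le K$, be a Frobenius-orthonormal basis for the span of the possible matrices $J$. Put

$$\Xi_k=y^TJ_ky-\operatorname{tr}\{J_k\Psi(\theta')\},\qquad\Xi=\sum_k|\Xi_k|.$$

By (11),

$$\sup_{\mathcal B(\theta')}\ell\le\ell(\theta')+C(1+\sqrt D)+r\Xi/2. \tag{14}$$

Under $Q$, each $\Xi_k$ has the law of $\sum_j\mu_j(G_j^2-1)$, where the $G_j$ are independent standard normal variables and $\sum_j\mu_j^2\le4$. We have $\log E\exp\{t(G_j^2-1)\}\le2t^2$ for $|t|\le1/4$. Hölder's inequality now gives

$$E_Q\exp(r\Xi/2)\le\max_kE_Q\exp(|\Xi_k|/8)\le C. \tag{15}$$

*Step 4: summation.* On the event $\hat\theta\in\mathcal B(\theta')$, the definition of $\hat\theta$, together with (10) in the ML case, gives

$$\ell(\hat\theta)-\ell(\theta)\ge-2-D/32.$$

By (14), the indicator of this event is at most

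$$C\exp\{\tfrac12\ell(\theta')-\tfrac12\ell(\theta)+C\sqrt D+D/64+r\Xi/4\}.$$

Apply (7), and then Cauchy–Schwarz with (13) and (15). This yields

$$E_\theta\big[\mathcal E(\hat\theta)1\{\hat\theta\in\mathcal B(\theta')\}\big]\le Ch\exp(-D/2)\le Ch\exp\{-d(\theta,\theta')/36\},$$

where the last step uses (4). Cover each shell $\{\theta'\in\Theta:t-1\le d(\theta,\theta')<t\}$, $t=1,2,\dots$, as in Lemma 2. Summing gives

$$E_\theta\,\mathcal E(\hat\theta)\le Ch\sum_{t\ge1}t^{2K}\exp(-t/36)\le Ch.\qquad∎$$

**Proof of Theorem 3.1.1.** We may assume the condition of Lemma 3, since otherwise the bounds hold by enlarging $C$. Put

$$Z=\frac{\hat\delta(\theta)-\delta}{\sqrt{v(\theta)}},\qquad\Delta=\frac{\hat\delta(\hat\theta)-\hat\delta(\theta)}{\sqrt{v(\theta)}},\qquad S=\frac{\tilde v(\hat\theta)}{v(\theta)},\qquad S_0=\frac{\tilde v(\theta)}{v(\theta)}.$$

The variable $Z$ is standard normal and independent of $R$. The variable $\Delta$ is an odd function of $R$, and $S$ is an even function of $R$. Lemma 3 gives $E\Delta^2+E|S-S_0|\le Ch$.

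Moreover, $S_0=\sum_i(b_i^Te)^2$ with $e\sim N(0,I-H)$. By (6),

$$ES_0=1-\sum_i\|Hb_i\|^2\in[1-h,1],\qquad\operatorname{Var}S_0\le2\sum_i\|b_i\|^4\le2h.$$

Thus $E(S_0-1)^2\le3h$.

For real $x$ and $\mu$, put $G(s)=\Phi(x\sqrt s-\mu)$. Conditioning on $R$ and using its symmetry gives

$$P(Z+\Delta+\mu\le x\sqrt S)=\tfrac12E\{\Phi(x\sqrt S-\mu-\Delta)+\Phi(x\sqrt S-\mu+\Delta)\}.$$

Because $\Phi''$ is bounded, this differs from $EG(S)$ by at most $CE\Delta^2$.

Let $C_G=1+\sup_{s\ge1/4}\{|G'(s)|+|G''(s)|\}$. It is bounded by an absolute constant if $\mu=0$, and by $C(1+x^2)$ for every $\mu$. Since $0\le G\le1$,

$$|G(S)-G(S_0)|\le4C_G|S-S_0|+1\{S_0<1/2\},$$

$$|G(S_0)-G(1)-G'(1)(S_0-1)|\le CC_G(S_0-1)^2.$$

Take expectations, and use Chebyshev's inequality for the indicator. We obtain

$$|P(Z+\Delta+\mu\le x\sqrt S)-\Phi(x-\mu)|\le CC_Gh.$$

The choice $\mu=0$ proves the first assertion. The choice $\mu=\delta/\sqrt{v(\theta)}$, applied at $x$ and at $-x$, proves the second. ∎

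**Proof of Theorem 3.1.2.** Tail probabilities are right-continuous, so $P_\theta(|T|>q^*)\le\alpha$ for each $\theta$. This proves the level assertion.

By Theorem 3.1.1, $|P_\theta(|T|>x)-2\Phi(-x)|\le2Ch$ for all $x\ge0$ and all $\theta$. If $h$ is below a threshold depending only on $\alpha$ and $C$, it follows that $|q^*-q|\le C_\alpha h$. The second assertion of Theorem 3.1.1 and the bound $|\partial\pi/\partial x|\le1$ then give the regret bound. Above the threshold, use $\mathcal R(\varphi^*)\le1$. ∎

**Proof of Theorem 3.2.1.** Constants in this proof depend only on $\alpha$. Fix a test $\varphi$, a point $\theta$, and a direction $u$ as in the definition of $\rho$. Rescale $u$ so that $\|U\|_F=\min(1,q)/2$, and put $\theta'=\theta+u$. Note that $U$ is positive semidefinite. It suffices to prove

$$\mathcal R(\varphi)\ge c_\alpha\{(b^TUb)^2+\|(I-H)Ub\|^2\}. \tag{16}$$

*Step 1: removing the other fixed effects.* We use only six values of $(\delta,\theta)$. They are $\delta\in\{0,\pm\sqrt{v(\theta)}\}$ at $\theta$, and $\delta\in\{0,\pm\sqrt{v(\theta')}\}$ at $\theta'$.

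Reparametrize $\beta$ linearly as $(\delta,\psi)$. The data are equivalent to $(\hat\delta(\theta),R,\hat\psi(\theta))$, where $\hat\psi(\theta)$ is the GLS estimator. The joint law of $(\hat\delta(\theta),R,\hat\psi(\theta)-\psi)$ does not depend on $\psi$.

Give $\psi$ the prior $N(0,s^2I)$. For each fixed $w$, the total variation distance between $N(w,s^2I)$ and $N(0,s^2I)$ tends to zero as $s\to\infty$. By dominated convergence, at each of the six points, replacing $\hat\psi(\theta)$ by an independent $N(0,s^2I)$ vector changes the prior-averaged rejection probability by $o(1)$.

Thus, for any $\varepsilon>\mathcal R(\varphi)$, there is a test based on $(\hat\delta(\theta),R)$ that satisfies the two regret inequalities with $\varepsilon$ at all six points. We again call it $\varphi$.

*Step 2: closeness to both oracle tests.* Put $Z=\hat\delta(\theta)/\sqrt{v(\theta)}$ and $\varphi_\theta=1\{|Z|>q\}$. At $\theta$, the equal mixture of the two alternatives has likelihood ratio $f(Z)=\exp(-1/2)\cosh Z$ against the null. The regret inequalities give

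$$E_{0,\theta}\big[(\varphi_\theta-\varphi)\{f(Z)-f(q)\}\big]\le\{1+f(q)\}\varepsilon.$$

The integrand is nonnegative, and $|f(Z)-f(q)|\ge c_\alpha\big||Z|-q\big|$. The same argument applies at $\theta'$, with $Z'=\hat\delta(\theta')/\sqrt{v(\theta')}$. Hence

$$E_{0,\theta}\Big[|\varphi-\varphi_\theta|\,\big||Z|-q\big|\Big]+E_{0,\theta'}\Big[|\varphi-\varphi_{\theta'}|\,\big||Z'|-q\big|\Big]\le C_\alpha\varepsilon. \tag{17}$$

*Step 3: disagreement of the oracle tests.* Put $z=\Sigma(\theta)^{-1/2}R$, $\gamma=O^TUb$ and $A=I+O^TUO$. Under $(0,\theta)$, the vector $(Z,z)$ is standard normal. Under $(0,\theta')$, we have $z\sim N(0,A)$ and $Z\mid z\sim N(\Delta,g)$, where

$$\Delta=\gamma^TA^{-1}z,\qquad g=1+b^TUb-\gamma^TA^{-1}\gamma.$$

The GLS estimator at $\theta'$ is obtained by removing the regression on $z$, so $Z'=(Z-\Delta)/\sqrt g$.

Since $0\preceq U\preceq I/2$, we have $\|\gamma\|^2\le\|Ub\|^2\le b^TUb/2$. Therefore

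$$b^TUb/2\le g-1\le1/2,\qquad\|\gamma\|/2\le\sigma:=\|A^{-1}\gamma\|\le q/2.$$

Under $\theta$, the event $\sigma/2\le\Delta\le2\sigma$ has probability greater than $1/4$. The logarithm of the ratio of the density of $z$ under $\theta$ to its density under $\theta'$ is

$$\tfrac12\{\log\det A-z^T(I-A^{-1})z\}.$$

Under $\theta$ it has mean at most $1/16$ and variance at most $1/8$, so it exceeds 2 with probability at most $1/8$. Let $\mathcal G$ be the set of $z$ for which $\sigma/2\le\Delta\le2\sigma$ and this logarithm is at most 2. Then $P_\theta(\mathcal G)\ge1/8$.

For $z\in\mathcal G$, put $\zeta=q(\sqrt g-1)+\Delta$. Then

$$c_\alpha(b^TUb+\|\gamma\|)\le\zeta\le2q.$$

Consider the region where $z\in\mathcal G$ and $q+\zeta/3\le Z\le q+2\zeta/3$. On it, $Z\ge q+\zeta/3$ and $0\le Z'\le q-\zeta/4$. Assume $b^TUb+\|\gamma\|>0$, since otherwise (16) is trivial. Then $\varphi_\theta=1$ and $\varphi_{\theta'}=0$ on the region, so

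$$|\varphi-\varphi_\theta|+|\varphi-\varphi_{\theta'}|=1.$$

Both conditional densities of $Z$ given $z$ are bounded below there by a positive constant depending only on $\alpha$. Each section of the region has length $\zeta/3$. The left side of (17) is therefore at least

$$c_\alpha E_\theta(\zeta^21_{\mathcal G})\ge c'_\alpha(b^TUb+\|\gamma\|)^2.$$

Since $\|\gamma\|=\|(I-H)Ub\|$, letting $\varepsilon$ decrease to the original regret proves (16). ∎

**Proof of Proposition 3.3.1.** Write $V_i(\theta)=\sum_k\theta_kZ_{ik}Z_{ik}^T$, where the $Z_{ik}$ are the incidence matrices of the random terms and $Z_{i1}=I$. The minimum-norm formula gives

$$\beta^T\mathcal I_i\beta=\min\Big\{\sum_{k:\theta_k>0}\|w_k\|^2/\theta_k:\ \sum_{k:\theta_k>0}Z_{ik}w_k=X_i\beta\Big\}.$$

Take a minimizer for cluster $i'$, and compose it with a map attaining $\Lambda_{ii'}$. The result is feasible for cluster $i$, because the map preserves arm, subgroup and shared class membership. Each coordinate of each $w_k$ is used at most $\Lambda_{ii'}$ times. Thus $\mathcal I_i\preceq\Lambda_{ii'}\mathcal I_{i'}$ for every $\theta$. Dividing by $\Lambda_{ii'}$ and summing over $i'$ proves the claim. ∎

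**Proof of Proposition 3.3.2.** Let $u$ be the coordinate direction for the variance of $\eta_{ig}$. Then $V(u)$ has one all-ones block of size $m_{ig}$ for each nonempty pair $(i,g)$.

First give $\eta_{ig}$ variance 1, the error variance $\epsilon$, and all other effects variance zero. The matrix $U$ has at most $2N$ nonzero eigenvalues, namely $m_{ig}/(m_{ig}+\epsilon)$. The vector $b$ lies in the span of the corresponding eigenvectors. So $\|U\|_F^2\le2N$ and $b^TUb\ge1/(1+\epsilon)$. Letting $\epsilon\to0$ gives $\rho\ge1/(2N)$.

Next take $V(\theta)=I$. Index the four arm-by-subgroup combinations by $l$, and let $M_l$ be their sizes. Put

$$s_l=\frac{M_l^{-1}}{\sum_{l'}M_{l'}^{-1}}\ge\frac1{4\Lambda},\qquad k_l=\frac1{M_l}\sum_{(i,g)\in l}m_{ig}^2.$$

On combination $l$, the entries of $b$ equal $\pm\sqrt{s_l/M_l}$, with a common sign. Hence

$$b^TUb=\sum_ls_lk_l,\qquad\|HUb\|^2=\sum_ls_lk_l^2,\qquad\|Ub\|^2=\sum_l\frac{s_l}{M_l}\sum_{(i,g)\in l}m_{ig}^3.$$

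In particular, $(b^TUb)^2\ge\|HUb\|^2/(4\Lambda)$. The numerator in the definition of $\rho$ is therefore at least

$$\frac{\|Ub\|^2}{4\Lambda}\ge\frac{\sum_{i,g}m_{ig}^3}{16\Lambda^2M}.$$

The denominator is $\sum_{i,g}m_{ig}^2$. ∎

**Proof of Theorem 3.3.1.** Constants here depend only on $\alpha$ and $\Lambda$. By regularity, each $m_{ig}$ is comparable to $Mf_i$. The number of classes of cluster $i$ containing either given subgroup is comparable to $Mf_i$ divided by the smallest nonempty cell size.

Distribute the classes of cluster $i$ as evenly as possible among those of cluster $i'$, separately by subgroup at level two. Then do the same for the subjects within each cell. This shows that

$$\Lambda_{ii'}\le C\max(1,f_i/f_{i'})\le C(\max_jf_j)/f_{i'}.$$

Each arm contains a fraction of the subjects that is bounded away from zero. Proposition 3.3.1 therefore gives $h\le C\max_if_i$, and Proposition 3.3.2 gives $\rho\ge c\sum_if_i^3/\sum_if_i^2$. The displayed bounds follow from Theorems 3.1.2 and 3.2.1.

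Since $\sum_if_i=1$, Cauchy–Schwarz gives

$$\frac{\sum_if_i^3}{\sum_if_i^2}\ge\sum_if_i^2\ge\max\Big\{\frac1N,\ \max_if_i^2\Big\}.$$

This proves (i) and (ii). In case (iii), both $\sum_ii^{-2s}$ and $\sum_ii^{-3s}$ converge. Both bounds therefore have the order of $\max_if_i$, which is $N^{s-1}$. ∎

**Proof of Proposition 4.1.** The covariance has four stratum variances $\lambda_0\le\lambda_1\le\lambda_2\le\lambda_3$. They correspond to subjects, classes, subgroups within clusters, and clusters. The variance of $\hat\delta$ is $v=4\lambda_2/(N_3nN_1)$.

The residual sums of squares $S_2$ and $S_3$ in the last two strata are independent of each other and of $\hat\delta$. Their laws are $\lambda_2\chi^2_\nu$ and $\lambda_3\chi^2_\nu$, where $\nu=2N_3-2$. Their contribution to the log-likelihood is

$$-\tfrac12\sum_{k=2}^3(\nu'\log\lambda_k+S_k/\lambda_k),$$

with $\nu'=\nu$ for REML and $\nu'=\nu+2$ for ML.

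Take $\lambda_3=\lambda_2=1$, and let $\lambda_0,\lambda_1\to0$. Temporarily drop the constraint $\lambda_1\le\lambda_2$. Strict concavity in the reciprocal variances shows that the maximizer has

$$\hat\lambda_2=S:=\min\{S_2,(S_2+S_3)/2\}/\nu'.$$

This maximizer satisfies the dropped constraint with probability tending to one. The null rejection probability therefore tends to $E\{2\Phi(-q\sqrt S)\}$.

The symmetric variable $S_2-S_3$ has variance $4\nu$ and fourth moment at most $C\nu^2$. Hölder's inequality gives $E(S_2-S_3)_+\ge c\sqrt\nu$. Hence

$$ES\le1-\frac{E(S_2-S_3)_+}{2\nu}\le1-\frac{c}{2\sqrt\nu}.$$

The function $s\mapsto\Phi(-q\sqrt s)$ is convex and decreasing. By Jensen's inequality,

$$E\{2\Phi(-q\sqrt S)\}\ge2\Phi(-q\sqrt{ES})\ge\alpha+c_\alpha N_3^{-1/2}.\qquad∎$$
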